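# On the Limit Spectra of the Asymmetric Eigenvalue Complementarity Problem for Banded Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the positive eigenvalues of the Eigenvalue Complementarity Problem (EiCP) when $B$ is the identity and $A$ is a real banded Toeplitz matrix whose order $n$ tends to infinity. The possible limits of these spectra are completely determined: any two nested compact subsets of $[0,\infty)$ occur as the lower and the upper limit. One fixed, very large, bandwidth suffices, and all pairs in $[0,1]$ are obtained by varying a single diagonal. For rational entries, the nonempty limit sets are shown to be exactly the Hausdorff limits in $[0,\infty)$ of computable sequences of finite rational sets. In particular, the maximum eigenvalue may converge to a noncomputable number. This cannot happen for symmetric rational matrices, for which an explicit $O(n^{-2})$ error bound is given.

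**Key Words:** eigenvalue complementarity, Toeplitz matrices, limit spectrum, extreme eigenvalues, computability.

## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, with $B$ positive definite. Following Júdice, Sherali, Ribeiro and Rosa [9], we call a number $\lambda>0$ a *complementary eigenvalue* if some $x\neq0$ satisfies

$$w=(\lambda B-A)x,\qquad w\ge0,\quad x\ge0,\qquad x^Tw=0. \tag{1.1}$$

The search for such a pair is the Eigenvalue Complementarity Problem (EiCP). An algorithm for the minimum and maximum complementary eigenvalues is proposed in [9]. Table 7 of that paper applies it to symmetric tridiagonal and pentadiagonal matrices of increasing order. The computed maxima appear to settle, but the algorithm fails to certify the later ones. This suggests asking what the complementary spectrum of a fixed band converges to, and whether asymmetry matters.

A *symbol* is a finitely supported real sequence $a=(a_k)_{k\in\mathbb Z}$. Its *bandwidth* is the largest $|k|$ with $a_k\ne0$. Let $T_n(a)=(a_{i-j})_{i,j=1}^n$, and let $\sigma_n(a)$ be the set of complementary eigenvalues for $A=T_n(a)$ and $B=I$. Each of them is an eigenvalue of a principal submatrix [16], so $\sigma_n(a)$ is a finite subset of $(0,\sum_k|a_k|]$. Define

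$$\liminf\sigma_n=\{\lambda:\ \lim_n\operatorname{dist}(\lambda,\sigma_n)=0\},\qquad \limsup\sigma_n=\{\lambda:\ \liminf_n\operatorname{dist}(\lambda,\sigma_n)=0\}.$$

These are nested compact subsets of $[0,\infty)$. We write $\sigma_n\to K$ if both equal $K$. For $K\neq\emptyset$ this is convergence in the Hausdorff distance $d_H$.

For ordinary eigenvalues the answer is classical. Schmidt and Spitzer [15] proved that the two limits coincide and form a point or a finite union of analytic arcs. Ullman [20] proved that this set is connected; see [3, Chapter 11].

For the EiCP, earlier work mostly concerns a fixed order. It includes the computation of all eigenvalues [6], the inverse problem for finitely many prescribed eigenvalues [4], and localization sets [14]. Adjacency matrices of graphs, which include the Toeplitz matrices of paths, are treated in [7]. The closest result known to us is due to Lagarias and Rains [11]. For transcendental $\alpha$, they show that the values of $\beta$ for which $x_{i+1}=\alpha|x_i|+\beta x_i-x_{i-1}$ has a nonzero bounded solution form a Cantor set. We know of no earlier study of the limits of $\sigma_n(a)$ for general symbols.

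We prove that the obvious restrictions on the two limits are the only ones. Every pair of compact sets $K\subseteq K'\subseteq[0,\infty)$ occurs, with a bandwidth independent of the pair. We also characterize the nonempty limit sets of rational symbols. For such symbols the limit of the maximum eigenvalue is computable in the symmetric case, but need not be in the asymmetric case.

Several ingredients come from other fields. The simulation of machines by piecewise linear maps, and the storage of an infinite program in one real weight, are known from [10, 17]. Sidon sets are used to embed graphs in translation invariant ones in [1]. The control of supports by negative weights is familiar from threshold-linear networks [8], and computation is encoded in the spectrum of a translation invariant quantum chain in [2]. The main work here is to control *all* complementary eigenvectors of a scalar Toeplitz matrix. This includes reflected copies of the intended eigenvector and concatenations of several copies.

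Section 2 treats the symmetric and tridiagonal cases. A network is encoded in a symbol in Section 3, and the resulting EiCP is solved in Section 4. The limit sets are classified in Section 5, and rational symbols are discussed in Section 6. Section 7 contains some conclusions.

## 2 The Symmetric and Tridiagonal Cases

We write $t_+=\max\{t,0\}$, componentwise for vectors. For a symmetric symbol, let

$$\Lambda_n=\max\{x^TT_n(a)x:\ x\ge0,\ \|x\|_2=1\}.$$

Every complementary eigenvalue is a value of this objective, and the KKT conditions at a maximizer are (1.1) with $\lambda=\Lambda_n$. Hence $\sigma_n(a)\neq\emptyset$ if and only if $\Lambda_n>0$, and then $\max\sigma_n(a)=\Lambda_n$; see [13]. The numbers $\Lambda_n$ increase to a finite limit $\Lambda$. The IMS localization argument [5] preserves nonnegativity and gives the rate.

**Theorem 2.1** *If $a$ is symmetric, then*
$$0\le\Lambda-\Lambda_n\le\Big(1-\cos\frac{\pi}{n+1}\Big)\sum_kk^2(a_k)_+ .$$

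**Proof:** Let $\phi\in\ell^2(\mathbb Z)$ be the nonnegative unit vector proportional to $\sin(i\pi/(n+1))$ for $1\le i\le n$ and zero elsewhere. Put $\rho_k=\sum_i\phi_i\phi_{i-k}$, so that $\rho_1=\cos(\pi/(n+1))$. The squared distance from $\phi$ to its $k$th shift is $2(1-\rho_k)$. The triangle inequality therefore gives $0\le1-\rho_k\le k^2(1-\rho_1)$.

Let $x\ge0$ be a finitely supported unit vector, and put $\gamma_k=\sum_ix_ix_{i-k}\in[0,1]$. The vectors $(\phi_{i-t}x_i)_i$, $t\in\mathbb Z$, are nonnegative and each is supported on $n$ consecutive indices. Their squared norms sum to 1. Adding their quadratic forms gives $\sum_ka_k\rho_k\gamma_k\le\Lambda_n$. Thus $\sum_ka_k\gamma_k\le\Lambda_n+\sum_k(a_k)_+(1-\rho_k)$, and we take the supremum over $x$. $\square$

Equality holds for the adjacency matrices of paths. For a symmetric pentadiagonal symbol with $a_1\le0\le a_2$ we have

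$$\Lambda_n=a_0+2a_2\cos\frac{\pi}{\lceil n/2\rceil+1}.$$

Indeed, dropping the $a_1$ terms gives this upper bound, and a sine vector on the odd indices attains it. The choice $(a_0,a_1,a_2)=(4,-1,0)$ certifies the value 4 in [9, Table 7] for every order. The choice $(6,-4,1)/6$ gives the tabulated values 1.2357 and 1.2887 for $n=5$ and $n=10$, and the limit $4/3$.

Asymmetric tridiagonal symbols are also simple. Consider a maximal run of $k$ consecutive positive components of $x$. If $k=1$, then $\lambda=a_0$. If $k\geq2$, the first and last equations of the run show that $\lambda-a_0$, $a_1$ and $a_{-1}$ have the same sign. The Perron–Frobenius theorem then gives $|\lambda-a_0|=2\sqrt{a_1a_{-1}}\cos(\pi/(k+1))$. So the limit sets are countable.

## 3 A Network Formulation of the Toeplitz EiCP

In this section, we build a symbol whose eigenvectors iterate a given map. A *circuit* is a map of $\mathbb R^m_+$ into itself of the form

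$$\Phi(v)=\big(W_d\cdots\big(W_2(W_1v)_+\big)_+\cdots\big)_+,\qquad d\ge2,$$

where the $W_i$ are real matrices of compatible sizes. Circuits are positively homogeneous. Fix a circuit and vectors $f^0,f^1\in\mathbb R^m_+$, and let

$$g_N(\xi)=\text{the first component of }\Phi^N(f^0+\xi f^1). \tag{3.1}$$

### 3.1 The network

The network is a weighted directed graph with one *block* of nodes for each $j\in\mathbb Z$. Subscripts indicate blocks, and the same letter denotes a node and its value. The *input* of a node is the weighted sum of values over its entering arcs. Table 1 defines the *ordinary* nodes and their inputs. Each $u^i_j$ is a vector of nodes, and $\epsilon\in(0,1)$ is fixed below.

| Node | Input |
|---|---|
| $u^0_j$ | $u^d_{j-1}+s^3_jf^0+s^4_jf^1$ |
| $u^i_j$, $1\le i\le d$ | $W_iu^{i-1}_j$ |
| $o_j$ and $r_{j+1}$ | first component of $u^0_j$ |
| $t_j$ | $o_j-r_{j+1}$ |
| $b_j$ | $t_j+c_{j+1}$ |
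| $b'_j$ and $\ell_{j-1}$ | $b_j$ |
| $c_j$ | $2\ell_{j-1}-b'_j$ |
| $s^1_j$ | $\epsilon(b'_j-2\ell_{j-1})$ |
| $s^i_j$, $i=2,3,4$ | $s^{i-1}_j$ |
| $y^1_j$ | sum of the ordinary nodes of block $j-1$, except $y^1_{j-1},y^2_{j-1}$ |
| $y^i_j$, $i=2,3$ | $y^{i-1}_j$ |

Table 1: The ordinary nodes.

Each block has one more node $z_j$, and $z_{j-1}+z_j+z_{j+1}$ is added to the input of every ordinary node of block $j$. Let $C\ge2$ be an integer bounding the total weight of the positive arcs that end in a given block, computed with $\epsilon=1$. The input of $z_j$ is $-C^2$ times the sum of the ordinary nodes of block $j$.

The nodes $u$ iterate $\Phi$ from left to right. In a finite section, $t$ detects the missing node $r$ at the right end, and $b$ and $c$ carry the result back. Then $s^1$ detects the missing node $\ell$ at the left end and closes the loop. The nodes $y$ and $z$ serve only to exclude unwanted eigenvectors.

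Nodes that differ only in their block have the same *type*. The network has three properties.

- **(P1)** Every arc joins nodes of different types in equal or adjacent blocks.
- **(P2)** No two types are joined by positive arcs in both directions.
- **(P3)** Every directed cycle of ordinary nodes passes through $s^1_j,s^2_j,s^3_j$ for some $j$.

The first two follow by inspection, using $d\ge2$. For (P3), delete the nodes $s$. The remaining arcs between ordinary nodes respect the order of the groups $\{u\}$, $\{o,r,t\}$, $\{b,b',\ell,c\}$, $\{y\}$, and each group is acyclic. So a cycle must enter the nodes $s$ at some $s^1_j$, and it can leave them only from $s^3_j$ or $s^4_j$.

### 3.2 The symbol

Number the types $1,\dots,q$ so that $s^1$ is first, $t$ is last, and $y^1,y^2,y^3$ appear in this order. Put

$$p=10^{q+1},\quad D=\{10,10^2,\dots,10^q\}+p\mathbb Z,\quad M=C^6,\quad Q=62p,\quad \epsilon=\tfrac12(CQ)^{-Q}.$$

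For integers $e_\alpha$ with $\sum|e_\alpha|\le6$,

$$\sum_{\alpha=1}^qe_\alpha10^\alpha\equiv0\pmod p\quad\Longrightarrow\quad e_1=\dots=e_q=0. \tag{3.2}$$

Indeed, the sum has absolute value below $p$, so it vanishes. The first nonzero $e_\alpha$ would then be divisible by 10.

Give the node of type $\alpha$ in block $j$ the position $jp+10^\alpha$, and define a symbol $\hat a$ as follows.

1. If an arc goes from position $i'$ to position $i$, then $\hat a_{i-i'}$ is its weight.
2. If $-20p\le k\le30p$ and $k\notin D-D$, then $\hat a_k=-M$.
3. All other coefficients, including $\hat a_0$, are zero.

By (P1) and (3.2), the difference $i-i'$ in the first rule determines the two types and the difference of the blocks. Hence $\hat a$ is well defined, and its restriction to any two node positions is exactly the weight of the network. Arcs have length less than $2p$, and $\sum_k(\hat a_k)_+\le C$.

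Let $a$ agree with $\hat a$ except that $a_0=-1$. With $\mu=\lambda+1$, the EiCP for $T_n(a)$ becomes

$$\mu x_i=\Big(\sum_k\hat a_kx_{i-k}\Big)_+\quad(1\le i\le n),\qquad x\ne0,\quad\mu>1, \tag{3.3}$$

where $x_i=0$ outside $[1,n]$. The equation at a largest component gives $\mu\le C$.

## 4 Structure of the Complementary Eigenvectors

We now show that every solution of (3.3) is carried by a single copy of the network.

Two integers are *compatible* if their difference belongs to $D-D$. A *frame* is a set $\tau+D$ (a *direct* frame) or $\tau-D$ (a *reflected* frame), with $\tau\in\mathbb Z$. Residues are taken modulo $p$.

**Lemma 4.1** *Pairwise compatible integers lie in a common frame, and distinct frames share at most two residues. Consequently, if three elements of a frame $F$ have distinct residues, then every integer outside $F$ is incompatible with one of them.*

**Proof:** By translation, it suffices to consider sets and frames containing 0. By (3.2), a nonzero residue compatible with 0 equals $10^\alpha-10^\beta$ for a unique pair $\alpha\ne\beta$. Regard it as the cell $(\alpha,\beta)$ of a square array. Again by (3.2), two cells are compatible exactly when they share a row or a column. Hence pairwise compatible cells lie in one row or in one column.

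The frames through 0 are $10^\alpha-D$ and $D-10^\beta$. Their nonzero residues are the rows and the columns, and any two of these share at most one cell. The last assertion follows from the first two. $\square$

Fix a solution of (3.3), and call an index $i$ *active* if $x_i>0$.

**Lemma 4.2** *Each active index $i$ can be assigned a frame $F(i)\ni i$ so that $F(i)=F(i')$ whenever $i,i'$ are active and $|i-i'|\le6p$.*

**Proof:** For each active $i$, choose $\pi(i)$ to maximize $x$ among the indices $i-k$ with $\hat a_k>0$. By (3.3),

$$x_i\le Cx_{\pi(i)},\qquad Mx_{i'}\le Cx_{\pi(i)}\ \text{ if $i'$ is incompatible with $i$ and }|i-i'|\le20p. \tag{4.1}$$

Write $i_0=i$ and $i_{\kappa+1}=\pi(i_\kappa)$. These indices are active, and consecutive ones are less than $2p$ apart. By (P1), (P2) and (3.2), any three consecutive ones have distinct residues.

If $i_\kappa$ and $i_{\kappa'}$ were incompatible for some $0\le\kappa<\kappa'\le3$, then (4.1) would give
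$$Mx_{i_{\kappa'}}\le Cx_{i_{\kappa+1}}\le C^3x_{i_{\kappa'}},$$
which is false. So $i_0,\dots,i_3$ lie in a frame $F(i)$, which is determined by any three consecutive ones. It follows that $F(i_1)=F(i)$, and hence that every $i_\kappa$ lies in $F(i)$.

Suppose that $|i-i'|\le6p$ and $F(i)\ne F(i')$. By Lemma 4.1, some $i_\kappa$ with $\kappa\le2$ lies outside $F(i')$, and it is incompatible with some $i'_{\kappa'}$ with $3\le\kappa'\le5$. These two indices are at most $20p$ apart. Therefore

$$Mx_{i'_3}\le C^2Mx_{i'_{\kappa'}}\le C^3x_{i_{\kappa+1}}\le C^5x_{i_3}.$$

Thus $x_{i'_3}<x_{i_3}$. Exchanging $i$ and $i'$ gives the opposite inequality, a contradiction. $\square$

List the active indices in increasing order, and cut the list wherever the assigned frame changes. We call the pieces *domains*. Distinct domains are more than $6p$ apart.

Let $G$ be a domain with frame $\tau\pm D$. Identify the node of type $\alpha$ in block $j$ with the index $\tau\pm(jp+10^\alpha)$. Give node $i$ the value $x^G_i=x_i$ if $i\in G$, and $x_i^G=0$ otherwise. Then $E_i=\sum_{i'\in G}\hat a_{i-i'}x_{i'}$ is its input in the network, with all arcs reversed if the frame is reflected.

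Put $h(i)=+\infty$ outside $[1,n]$. For $1\le i\le n$, put

$$h(i)=M\sum\{x_{i'}:\ i'\text{ is incompatible with }i,\ -20p\le i-i'\le30p\}.$$

For a node of the frame, only other domains contribute to this sum. Every node of the frame satisfies

$$\mu x^G_i=(E_i-h(i))_+. \tag{4.2}$$

Indeed, if $i\in[1,n]$ is within $2p$ of $G$, then no other domain is within $2p$ of $i$, and (4.2) is (3.3). Otherwise both sides vanish.

**Lemma 4.3** *The frame of every domain is direct.*

**Proof:** Suppose that $G$ has a reflected frame. Let $S_j$ be the sum of the ordinary values in blocks $j-1,j,j+1$. With the arcs reversed, the input of $z_j$ is $S_j$, and the input of an ordinary node of block $j$ is at most $CS_j-C^2z_j$. If $h(z_j)=0$, then $z_j=S_j/\mu\ge S_j/C$, so all ordinary nodes of block $j$ vanish.

If $h(z_j)>0$, then $z_j$ lies outside $[1,n]$ or within $30p$ of another domain. Hence every ordinary node of $G$ is within $31p$ of an integer outside $[\min G,\max G]$. The set $O$ of these nodes therefore has at most $Q$ elements. It is nonempty, since $z_j>0$ requires $S_j>0$.

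By (4.2), each $i\in O$ satisfies $x_i\le\sum_{i'\in O}(\hat a_{i-i'})_+x_{i'}$. So some $i'\in O$ has $\hat a_{i-i'}x_{i'}\ge x_i/Q$. Repeating this choice produces a cycle of at most $Q$ positive arcs whose weights have product at least $Q^{-Q}$. By (P3), one of these weights is $\epsilon$. The product is thus at most $\epsilon C^Q<Q^{-Q}$, a contradiction. $\square$

In a direct frame all $z_j$ vanish, because their inputs are nonpositive. The inputs are then exactly those of Table 1. Every node of a domain is entered by a positive arc from that domain. By (P3), each domain therefore contains $s^1_j,s^2_j,s^3_j$ for some $j$.

The next proof explains the unequal ranges $20p$ and $30p$. A domain can stop its right neighbor from spreading leftwards only by also suppressing the weak nodes $s$ that sustain that neighbor.

**Lemma 4.4** *There is only one domain.*

**Proof:** Otherwise, let $G$ and $H$ be the first two domains from the left. Their frames $F_G$ and $F_H$ differ. Until the last step, node names and values refer to $H$.

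*The left end of $H$.* Let $j$ be least with $s^3_j>0$. Then $s^1_j,s^2_j>0$, so $b'_j>2\ell_{j-1}$ and $c_j=0$. Induction from the left shows that the nodes $u,o,r,t$ vanish in all blocks before $j$. Descending induction from $c_j=0$ gives $b_i=0$ for all $i<j$. Hence the nodes $b',\ell,c,s$ vanish in all blocks before $j-1$, and then so do the nodes $y$.

Thus $\min H$ lies in block $j-1$ or $j$. Let $i^*$ be the index of $\ell_{j-1}$. Then $|i^*-\min H|<2p$, and the nodes $s^1_j,s^2_j,s^3_j$ lie in $(i^*,i^*+2p)$. In particular, $\max G<i^*<n$.

*Two inequalities.* By (4.2),
$$b_j-h(i^*)\le\mu\ell_{j-1}<\mu b'_j/2\le b_j/2.$$
Let $\Sigma=h(s^1_j)+h(s^2_j)+h(s^3_j)$. Adding the equations of these three positive nodes gives
$$\mu(s^1_j+s^2_j+s^3_j)+\Sigma=\epsilon(b'_j-2\ell_{j-1})+s^1_j+s^2_j.$$
Consequently,

$$h(i^*)>b_j/2,\qquad\Sigma<\epsilon b_j. \tag{4.3}$$

*A bound for $h(i^*)$.* Every index in $J=[i^*-28p,\,i^*+20p]$ lies in the range of all three sums defining $\Sigma$. By Lemma 4.1,

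$$Mx_i\le\Sigma\qquad\text{for all }i\in J\setminus F_H. \tag{4.4}$$

Let $i$ be an active index contributing to $h(i^*)$. Then $i\notin F_H$. If $i\notin J$, then $i^*-30p\le i<i^*-28p$, so $i$ is an ordinary node of $G$, say in block $j'$.

In the frame of $G$, a path of at most 11 arcs of weight 1 leads from $i$ through nodes $y$ and ends with $y^1_{j'+3},y^2_{j'+3},y^3_{j'+3}$. It moves to the right, and its last three nodes lie in $(i^*-28p,\,i^*-24p)\subset J$. The whole path lies in $[1,n]$, more than $20p$ to the left of every other domain. Hence $h=0$ along it.

The nodes $y$ have no negative entering arcs, so each of the last three has value at least $C^{-11}x_i$. One of them lies outside $F_H$, since $F_G\neq F_H$. By (4.4), $Mx_i\le C^{11}\Sigma$.

At most $50p$ indices contribute to $h(i^*)$. Therefore
$$h(i^*)\le50pC^{11}\Sigma<50pC^{11}\epsilon b_j\le b_j/2,$$
contrary to (4.3). $\square$

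We can now solve the EiCP.

**Theorem 4.5** *Let $a$ be the symbol of Section 3. For every $n$ there is a set $\mathcal N(n)$ of nonnegative integers in $(n/p-3,\,n/p)$, nonempty if $n\ge3p$, with the following property. A number $\lambda>0$ belongs to $\sigma_n(a)$ if and only if $\mu=\lambda+1$ satisfies*

$$\epsilon\,g_N(1/\mu)=\mu^{(d+4)N+8} \tag{4.5}$$

*for some $N\in\mathcal N(n)$.*

**Proof:** In a frame $F=\tau+D$, call a node *present* if its index lies in $[1,n]$. Consider the system in which the absent nodes and all $z_j$ vanish, while every present node equals $\mu^{-1}$ times the positive part of its input. By Lemmas 4.3 and 4.4, every solution of (3.3) is a nonzero solution of such a system.

Conversely, extend a nonzero solution of this system by zero. Then (3.3) holds on $F\cap[1,n]$. For $i\in[1,n]\setminus F$, let $i'$ maximize $x$ among the indices $i-k$ with $\hat a_k>0$. If $x_{i'}=0$, then (3.3) holds at $i$. Otherwise, form $i'_0,i'_1,i'_2$ as in Lemma 4.2, which uses only the equations at active indices. They lie in $F$ within $6p$ of $i$, have distinct residues, and have values at least $C^{-2}x_{i'}$. One of them is incompatible with $i$. Hence
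$$\sum_k\hat a_kx_{i-k}\le(C-MC^{-2})x_{i'}<0,$$
and (3.3) again holds.

It remains to solve the system. Let $j_0$ be the first block whose node $s^1$ has index at least 1. Let $j_1$ be the last block whose node $t$ has index at most $n$. The blocks that are entirely present are those with $j_0\le j\le j_1$.

If $\ell_{j-1}$ is present, then $\ell_{j-1}\ge b'_j$, and the input of $s^1_j$ is nonpositive. So $s^1_j>0$ requires that $j=j_0$ and that $\ell_{j_0-1}$ be absent. Likewise, $t_j>0$ requires that $j=j_1$ and that $r_{j_1+1}$ be absent.

By (P3), a nonzero solution has $s^1_{j_0}>0$. Then $b_{j_0}>0$, which requires $t_j>0$ for some $j\ge j_0$. Thus $\tau$ must be *admissible*, meaning that $N=j_1-j_0\ge0$ and that $\ell_{j_0-1}$ and $r_{j_1+1}$ are both absent.

For admissible $\tau$, set $s^1_{j_0}=1$ and all other $s^1_j=0$. By (P3), the equations of the remaining nodes determine their values uniquely. They give

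$$u^0_{j_0}=\mu^{-3}(f^0+\mu^{-1}f^1),\qquad u^0_{j+1}=\mu^{-d-1}\Phi(u^0_j)\quad(j_0\le j<j_1),$$

$$b_{j_1}=\mu^{-(d+1)N-6}g_N(1/\mu),\qquad b_{j-1}=\mu^{-3}b_j\quad(j_0<j\le j_1).$$

The equations of the nodes $s^1_j$ with $j\ne j_0$ hold automatically. That of $s^1_{j_0}$ reads $1=\epsilon\mu^{-2}b_{j_0}$, which is (4.5).

Let $\mathcal N(n)$ consist of the values of $N$ for admissible $\tau$. Each block spans less than $p/10$, so $Np<n<(N+3)p$. At most $p/5$ residues $\tau$ leave some block only partly present. When $n\ge3p$, all other residues are admissible. $\square$

## 5 Limit Sets of the Complementary Spectra

Next, we choose the circuit so that the roots of (4.5) follow a prescribed sequence $K_1,K_2,\dots$ of finite, possibly empty, subsets of $[0,1]$.

Consider five registers $(\gamma,\beta,\eta,\delta,\xi)$ with initial values $(0,0,0,\frac12,\xi)$, where $0<\xi<1$. There are four instructions.

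- **Instruction 0.** Do nothing.
- **Instruction 1.** Set $\eta\leftarrow\eta+\delta$.
- **Instruction 2.** Set $\beta\leftarrow\max\{\beta,\ \delta-2|\xi-\eta|\}$.
- **Instruction 3.** Set $(\gamma,\beta,\eta,\delta)\leftarrow(\beta,0,0,\delta/2)$.

For each $\lambda\in K_k$, take the largest multiple of $2^{-k}$ that is less than 1 and at most $1/(1+\lambda)$. Let $X_k\subset[\frac12,1)$ be the set of these numbers.

The *program* consists of stages $k=1,2,\dots$. For $i=1,\dots,2^k-1$, stage $k$ executes Instruction 1, followed by Instruction 2 if $i2^{-k}\in X_k$. The stage ends with Instruction 3. Finitely many copies of Instruction 0 may be inserted before any instruction.

All registers remain in $[0,1]$, and stage $k$ takes at least $2^k$ steps. Let $k(N)$ be the number of stages completed after $N$ steps. The register $\gamma$ then contains

$$\gamma_N(\xi)=\big(2^{-k}-2\operatorname{dist}(\xi,X_k)\big)_+,\qquad k=k(N), \tag{5.1}$$

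with $\gamma_N=0$ if $k=0$ or $X_k=\emptyset$.

Call a map *PL* if it is built from finitely many rational affine maps and positive parts. This allows maxima, minima and absolute values. A *source* for the program consists of a PL map $\Theta$, a point $\theta$ whose orbit stays in a unit cube, and PL functions $\chi_0,\dots,\chi_3$. We require that $\chi_\iota(\Theta^N\theta)$ be 1 if step $N+1$ is Instruction $\iota$, and 0 otherwise.

Given a source, one step is performed by a single PL map $\Psi$. It applies $\Theta$ to the state of the source and replaces each register by

$$\sum_{\iota=0}^3\min\{\chi_\iota,\ \text{value of that register after Instruction }\iota\}. \tag{5.2}$$

Add a last coordinate equal to 1, and represent each signed intermediate quantity by its positive and negative parts. This gives a rational circuit, of some depth $d\ge2$, that maps $(v,1)$ to $(\Psi(v),1)$ along the orbit. Let $\Phi$ be this circuit with $W_d$ multiplied by $8^{d+4}$, and let

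$$f^0+\xi f^1=(0,0,0,\tfrac12,\xi,\theta,1).$$

Then $g_N=8^{(d+4)N}\gamma_N$. With $\xi=1/(1+\lambda)$, equation (4.5) becomes

$$\gamma_N(\xi)=\epsilon^{-1}\xi^{-8}(8\xi)^{-(d+4)N}. \tag{5.3}$$

We use the conventions $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,K)=\infty$ for $K\ne\emptyset$.

**Lemma 5.1** *Let $a$ be the symbol obtained from a source for the program. For large $n$ there are integers $k_n\to\infty$ and sets $L_n$, each equal to $K_{k_n}$ or to $K_{k_n}\cup K_{k_n+1}$, such that $d_H(\sigma_n(a),L_n)\to0$. For every large $k$, some $n$ has $k_n=k$ and $L_n=K_k$.*

**Proof:** Let $R_N$ be the set of $\lambda>0$ satisfying (5.3), and let $k=k(N)\ge1$. The right side of (5.3) is positive. By (5.1), every root $\xi$ lies within $2^{-k-1}$ of $X_k$. In particular, $R_N=\emptyset$ if $K_k=\emptyset$.

At a point of $X_k$, the left side is $2^{-k}\ge1/N$, while the right side is at most $2^{8-N}/\epsilon$. At distance $2^{-k-1}$ from that point, the left side vanishes. For large $N$, continuity therefore gives a root within $2^{-k-1}$ of every point of $X_k$.

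All these roots lie in $(\frac14,1)$, and $\xi\mapsto1/\xi-1$ is 16-Lipschitz on $[\frac14,1]$. The rounding that defines $X_k$ has error at most $2^{-k}$. Hence $d_H(R_N,K_{k(N)})\le2^{5-k(N)}$ for large $N$.

By Theorem 4.5, $\sigma_n(a)$ is the union of the sets $R_N$ with $N\in\mathcal N(n)$. For large $n$, the function $k(N)$ takes one value, or two consecutive values, on $\mathcal N(n)$. This defines $k_n$ and $L_n$. Finally, for large $k$, choose $N$ with $k(N-2)=k(N-1)=k$. Then $n=Np$ has $\mathcal N(n)\subseteq\{N-2,N-1\}$, which proves the last assertion. $\square$

This leads to our main result.

**Theorem 5.2** *There are a rational symbol $a^*$ and an index $k^*$ with the following property. For any compact, possibly empty, sets $K\subseteq K'\subseteq[0,1]$, there is $\theta\in[0,1]$ such that the symbol $a$ obtained by replacing $a^*_{k^*}$ with $\theta$ satisfies*

$$\liminf\sigma_n(a)=K,\qquad\limsup\sigma_n(a)=K'. \tag{5.4}$$

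*Consequently, (5.4) holds for some real symbol if and only if $K\subseteq K'$ are compact subsets of $[0,\infty)$, and one bandwidth suffices for all such pairs.*

**Proof:** Encode a program $\iota_1,\iota_2,\dots$ by $\theta=\sum_{N\ge1}2\iota_N8^{-N}$. Then $8\theta\in[2\iota_1,2\iota_1+1]$. Hence the PL functions

$$\chi_\iota(\theta)=\big(1-\operatorname{dist}(8\theta,[2\iota,2\iota+1])\big)_+,\qquad\Theta(\theta)=8\theta-\sum_{\iota=0}^32\iota\,\chi_\iota(\theta)$$

read and remove the first instruction. They give a source for every program, and the circuit $\Phi$ does not depend on the program.

Choose $C$ as for $\theta=1$. Then $p$, $M$ and $\epsilon$ are also fixed. The symbol depends on the program only through one coefficient, namely the weight $\theta$ of one arc from $s^3_j$ to a node of $u^0_j$.

Let $K_k$ be a finite $2^{-k}$-dense subset of $K$ for odd $k$, and of $K'$ for even $k$. In Lemma 5.1, each $L_n$ is contained in $K'$ and comes within $2^{-k_n}$ of every point of $K$. Thus $K\subseteq\liminf\sigma_n$ and $\limsup\sigma_n\subseteq K'$. The last assertion of that lemma supplies one subsequence converging to $K$ and another converging to $K'$. This proves (5.4).

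The general statement follows from $\sigma_n(ta)=t\,\sigma_n(a)$ for $t>0$, together with the restrictions noted in Section 1. $\square$

Taking $K=K'$ shows that every compact subset of $[0,\infty)$ is a limit of complementary spectra. Taking $K\ne K'$ shows that the spectra need not converge.

## 6 Computation of the Limit for Rational Symbols

A real coefficient can store infinitely much information, so it is natural to ask what remains for rational data. Recall that a real number is *computable* if an algorithm approximates it to any requested accuracy. The limit of a computable sequence of rationals need not be computable [18].

**Theorem 6.1**

*(i) A nonempty compact set $K\subset[0,\infty)$ satisfies $\sigma_n(a)\to K$ for some rational symbol $a$ if and only if it is the Hausdorff limit of a computable sequence of finite sets of rationals.*

*(ii) A number $\Lambda\ge0$ equals $\lim_n\max\sigma_n(a)$ for some rational symbol $a$, with $\sigma_n(a)\neq\emptyset$ for large $n$, if and only if it is the limit of a computable sequence of rationals. If $a$ is symmetric, then $\Lambda$ is computable.*

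*(iii) No algorithm distinguishes the rational symbols with $\sigma_n(a)=\emptyset$ for all $n$ from those with $\max\sigma_n(a)\to1$, even when one of the two cases is known to hold. For symmetric rational symbols such an algorithm exists.*

**Proof:** For rational $a$, the finite set $\sigma_n(a)$ is semialgebraic and can be computed to accuracy $1/n$ by quantifier elimination [19]. This proves necessity in (i) and (ii). The number $\Lambda_n$ can be computed in the same way, so Theorem 2.1 gives both assertions about symmetric symbols.

Suppose now that $K_1,K_2,\dots$ is a computable sequence of finite rational subsets of $[0,1]$. Its program is computable. Hence a counter machine [12] emits it by visiting designated states, with all other states emitting Instruction 0.

Represent the state by a coordinate unit vector, and a counter with content $\nu$ by $\zeta=2^{-\nu}$. Increments and decrements are $\zeta\mapsto\zeta/2$ and $\zeta\mapsto2\zeta$, and the zero test is $(2\zeta-1)_+$. Conjunctions are minima, and alternatives are selected as in (5.2). This gives a source with a rational initial point. The symbol of Lemma 5.1 is then rational, and it can be computed from the machine.

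For sufficiency in (i), divide by a positive integer so that $K\subseteq[0,1]$, and project the approximating sets onto $[0,1]$. Lemma 5.1 gives convergence to $K$, and we scale back. Sufficiency in (ii) is the case $K=\{\Lambda\}$.

For (iii), take a Turing machine. Let $K_k=\{1\}$ if it halts within $k$ steps, and $K_k=\emptyset$ otherwise. If it halts, then $\sigma_n(a)\to\{1\}$. If it does not, then every $\gamma_N$ vanishes, so (5.3) has no root and every $\sigma_n(a)$ is empty. An algorithm distinguishing these cases would solve the halting problem. $\square$

## 7 Conclusions

We have determined all possible lower and upper limits of the positive complementary spectra of real banded Toeplitz matrices with $B=I$. The convergence, connectedness and analytic structure of the Schmidt–Spitzer limit all fail for the EiCP. For symmetric bands, a maximum eigenvalue computed at one order, as in [9], determines the limit up to an explicit error. For asymmetric rational bands, no error bound that tends to zero and is computable from the symbol and the order exists, even among symbols whose spectra converge.

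Our bandwidth is very large, and we have not tried to reduce it. The results say nothing about generic symbols or about solutions of (1.1) with $\lambda\le0$. Finding the smallest bandwidth for which Theorem 5.2 holds, and classifying the limit sets of symmetric symbols, are topics for further work.
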